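# Deadline-Constrained Spectrum Access With Handoff Is PSPACE-Complete, but Approximable Over Rapidly Mixing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines the complexity of optimal deadline-constrained access with spectrum handoff in the wide-band sensing model of Xue et al. The $M$ channels in this model are independent, fully observed and unaffected by the user. We prove that deciding whether to wait or to hand off is PSPACE-complete, with the deadline $D$ written in unary and all other numbers in binary. This holds for a linear overtime penalty and under any fixed bound $\sigma>0$ on the absolute one-slot correlation of the channels, whereas $\sigma=0$ is solvable in polynomial time. The hard instances use negatively correlated chains and exponentially small cost gaps. For fixed $\sigma<1$, we also give a randomized algorithm whose policy exceeds the optimal cost by at most $\varepsilon$ times the cost of never transmitting. It runs in time $(MD/\varepsilon)^{O(\log\log M)}$ times a polynomial in the input length. It is fully polynomial if, in every state, the expected number of channels idle in the next slot is bounded. This class contains the hard instances.

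## I. Introduction

A secondary user (SU) that finds its channel busy can wait, which uses up its deadline, or hand off to an idle channel, which costs an overhead. With wide-band sensing the SU sees every channel, so the remaining obstacle to an optimal choice is computation.

This choice was modeled as a Markov decision process (MDP) in [2]. Xue et al. [1] developed a version with target channel selection, heterogeneous Markov occupancy and quality, and a convex overtime penalty. Their goal is an optimal policy of low complexity, which they pursue through thresholds in the remaining data size. However, their algorithm computes separate thresholds for each of the $4^M$ joint states of the $M$ channels. In related models, simple policies have been analyzed for identical channels [3], [4], and constant-factor approximations are known under partial observation [5]. None of these works shows whether the exponential dependence on $M$ is necessary.

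General results do not settle this question. The hardness of restless bandits [6] uses large arms that respond to the actions. The hardness of succinct MDPs [7] and of planning with look-ahead [8] uses freely designed dynamics. In [1], by contrast, a channel consists of two bits, the channels neither interact nor respond to actions, and nothing is hidden. Among algorithms, that of [9] is polynomial in the number of environment states, which here is $4^M$. Sparse sampling [10] is exponential in the horizon, and the scheme of [8] is exponential in the look-ahead depth.

Let $\sigma$ bound the absolute one-slot correlations of the channel chains. This paper makes the following contributions.

1. In Section III, we observe that the problem is in PSPACE for a unary deadline, and is solvable in polynomial time when $\sigma=0$.
2. In Section IV, we prove that it is PSPACE-complete for every fixed $\sigma>0$, with probabilities written in binary. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, even unlimited offline computation cannot always produce an optimal decision rule of polynomial size.
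3. In Section V, we give an additive approximation scheme for $\sigma<1$. For fixed $\sigma$ it takes almost polynomial time in general, and fully polynomial time on a class containing the hard instances.

The reduction starts from quantified Boolean formulas [11] and uses the standard packing of linear equations into one subset-sum equation [12]. The new step is to make independent channels enforce that equation: we cancel their first-order effect on the value of waiting and program the second-order effect. The algorithm combines multilevel Monte Carlo [13], in the recursive form used in [14]–[16], with the common-noise coupling of [17] and a stored set of samples as in [8].

## II. System Model

We use the model of [1]. Channel $m\in\{1,\dots,M\}$ has an occupancy bit $o_t^m$ (1 for idle) and a quality bit $q_t^m$ (1 for good). These $2M$ bits are independent two-state Markov chains, with known transition matrices $\alpha^m$ and $\beta^m$. The SU observes $z_t=(o_t,q_t)$ at the start of slot $t$.

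The rate $r(z,m)$ is $0$ if channel $m$ is busy, $R_B$ if it is idle and bad, and $R_G$ if it is idle and good. Rates are integers, in bits per slot. The SU has $V$ bits to send in $D$ slots. It pays $\mu_{switch}$ per handoff, $\mu_{tr}$ per transmission, and $\mu_{silent}$ per silent slot while data remain. If $v$ bits remain after slot $D$, it pays $w(v)$, where $w$ is convex and nondecreasing with $w(0)=0$.

Three parameters will be used:

$$
\sigma\ \ge\ \max_m\max\{|\alpha^m_{11}-\alpha^m_{01}|,\ |\beta^m_{11}-\beta^m_{01}|\},
$$

$$
\Lambda=\sum_m\max\{\alpha^m_{01},\alpha^m_{11}\}\le M,\qquad C=w(V)+D\mu_{silent}.
$$

In every state, $\Lambda$ bounds the expected number of channels idle in the next slot. The quantity $C$ is the cost of never transmitting or switching.

The input lists $D$ in unary and all other data as binary rationals. The penalty is listed at the reachable sizes $[V-iR_G-jR_B]^+$, $i+j\le D$, where $[\cdot]^+=\max\{\cdot,0\}$.

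## III. Optimal Access Policies

### A. MDP Formulation

*States:* A state is a pair $(y,z)$, where $y=(v,c)$ holds the remaining data size and the current channel. At most $M(D+1)^2$ values of $y$ are reachable.

*Actions:* The action $a=(b,n)$ selects channel $n$, and transmits ($b=1$) or keeps silent ($b=0$). Transmission requires that $v>0$ and that $n$ is idle. The action moves $y$ to $y_a=([v-b\,r(z,n)]^+,n)$.

*Cost Function:* The cost of a slot is

$$
h(y,a)=\mu_{switch}\mathbf 1_{\{n\ne c\}}+b\,\mu_{tr}+(1-b)\,\mu_{silent}\mathbf 1_{\{v>0\}}.
$$

### B. MDP Solution

The minimum cost-to-go satisfies $U^*_{D+1}(y,z)=w(v)$ and

$$
U_t^*(y,z)=\min_a\{h(y,a)+W_t(z)[y_a]\},\qquad
W_t(z)[y]=\mathbb E[U^*_{t+1}(y,z_{t+1})\mid z_t=z].\tag{1}
$$

We call the expression in braces the *total cost* of action $a$. The problem HANDOFF asks, for a given instance and initial state, whether keeping silent on the current channel is an optimal first action.

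**Lemma 1.** *HANDOFF is in PSPACE. If $\sigma=0$, then $U_t^*$ and an optimal action can be computed in polynomial time at any reachable state.*

The proof is in Appendix A.

## IV. Hardness of Optimal Decision Rules

Fix a rational $\sigma\in(0,1)$ and put

$$
\theta=\sigma/2,\qquad \lambda=\frac{\theta}{1+\theta+\theta^2}\le\min\{\theta,2/7\}.
$$

Constants in this section and its proofs may depend on $\theta$.

### A. A Family of Instances

Set $R_B=1$, $R_G=3$, $V=3D$, $w(v)=v$, $\mu_{tr}=\mu_{silent}=0$ and $\mu_{switch}=\kappa$. The SU then maximizes the delivered data minus $\kappa$ times the number of handoffs. There are $N+2$ channels.

- Channel $\mathsf A$, when busy, stays busy with probability $\lambda$. Once idle, it stays idle. Its quality is i.i.d. and is bad with probability $\theta$.
- Channel $\mathsf B$ is idle and bad in every slot.
- Each *auxiliary* channel $m=1,\dots,N$ has i.i.d. occupancy and is idle with probability $p_m$. Its quality always moves from good to bad, and moves from bad to good with probability $\beta_m$.

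Call an auxiliary channel *open* when it is idle and good. An open channel attracts the SU from $\mathsf A$ and $\mathsf B$ alike, and so erases the difference between them.

Let $x\in\{0,1\}^N$ be the vector of auxiliary qualities. Let $K(x,x')$ be the probability that the next such vector is $x'$ and no auxiliary channel is then open. Thus $\pi_j=K^j\mathbf 1$ is the probability that none is open in the next $j$ slots. For a sequence $s=(s_j)_{j\ge0}$ define

$$
\mathcal L[s]=(1-\lambda)(1-\theta)\sum_{j\ge0}\theta^js_j-\lambda s_1,
\qquad F(x)=\mathcal L[(\pi_j(x))_j].
$$

By contraction, there is a unique function $G$ on $\{0,1\}^N$ with

$$
G=1-1/\kappa+F+\lambda KG^+.\tag{2}
$$

**Lemma 2.** *Let $0<\kappa\le3/4$ and $\sum_mp_m\le\lambda/2$. Suppose that in slot 1 the SU is on $\mathsf A$, only $\mathsf B$ is idle, and the auxiliary qualities are $x$. Then the total cost of $(1,\mathsf B)$ minus that of $(0,\mathsf A)$ equals $\kappa G_1(x)$, where*

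$$|G_1(x)-G(x)|\le6\cdot2^{-D}.$$

*The total cost of every other action exceeds that of $(1,\mathsf B)$ by at least $1/2$.*

The proof is in Appendix B. The choice of $\lambda$ cancels the first-order dependence of $F$ on $x$ when the $p_m$ are small. What remains is a concave quadratic that we can prescribe.

**Lemma 3.** *Let $g_1,\dots,g_N$ be positive integers, let $\ell_0,\dots,\ell_N$ and $\eta\in(0,1)$ be rationals, and put*

$$
f(x)=\ell_0+\sum_m\ell_mx_m-\Big(\sum_mg_mx_m\Big)^2 .
$$

*In time polynomial in the bit length of these data, one can compute positive rationals $p_m,\beta_m,\kappa,\omega$ with $\sum_mp_m\le\lambda/2$, $\beta_m\le\sigma$ and $\kappa\in[1/2,3/4]$, such that:*

1. *$|1-1/\kappa+F(x)-\omega f(x)|\le\omega\eta$ for all $x$.*
2. *$K(x,x')=0$ if the supports of $x$ and $x'$ meet. Otherwise $K(x,x')$ equals $\theta^{|x'|}(1-\theta)^{N-|x|-|x'|}$ times a factor in $[1-\eta,1+\eta]$, where $|x|=\sum_mx_m$.*

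The proof is in Appendix C.

### B. Encoding a Formula

Read each $\psi\in\{0,1\}^d$ as a closed prenex Boolean formula with exactly $d$ quantified variables. Dummy variables are added as needed, and malformed strings count as false formulas. Deciding whether $\psi$ is true is PSPACE-complete [11].

For an assignment $u$ to the first $i$ variables, let $T(u)$ be the truth value of the remaining formula. We associate with $\psi$ a tree with levels $0,\dots,2d$.

- A node at level $2i$ is a *claim* "$T(u)=e$", with $u$ of length $i$. The root claims $T(\emptyset)=1$.
- For $i<d$, a claim has one child for each *pair* $(e_0,e_1)$ that yields $e$ under OR, if the next quantifier is $\exists$, or under AND, if it is $\forall$.
- The children of that pair are the claims "$T(u0)=e_0$" and "$T(u1)=e_1$". False claims at level $2d$ are omitted.

Name a node at level $k$ by a word of length $d+k$ over $\{0,1,2,3\}$, consisting of $\psi$ followed by the choices leading to the node. Valid names can be recognized in polynomial time.

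Put $\phi_0=-1/2$, $\phi_{2d}=1$, $\phi_k=-1$ for odd $k$, and $\phi_k=0$ otherwise. For a node $x$ at level $k$ define

$$
\mathrm{val}(x)=\phi_k+\sum_{x'\text{ child of }x}\mathrm{val}(x')^+.\tag{3}
$$

Among the pairs below a true claim, exactly one has both of its claims true. Below a false claim, none does. By induction from the leaves, a claim other than the root has value 1 if it is true and 0 otherwise. Likewise, a pair has $\mathrm{val}^+=1$ if both of its claims are true and $\mathrm{val}^+=0$ otherwise. The root therefore has value $1/2$ if $\psi$ is true and $-1/2$ if it is false.

**Lemma 4.** *In time polynomial in $d$, one can compute positive integers $N,\nu,g_0,\dots,g_N$ and a polynomial-time injective map from the nodes of all these trees to codewords in $\{0,1\}^N$, such that:*

1. *The codewords are exactly the binary solutions of $\sum_{m\ge1}g_mx_m=g_0$.*
2. *Each codeword has $\nu$ ones, and designated coordinates $\chi_0,\dots,\chi_{2d}$ are the indicators of its level.*
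3. *Two codewords have disjoint supports if and only if one is the parent of the other.*
4. *$\rho\triangleq\lambda\theta^\nu(1-\theta)^{N-2\nu}\le8^{-2d-3}$.*

The proof is in Appendix D. Together, Lemmas 2–4 make equation (2) carry out the recursion (3).

**Theorem 5.** *For every fixed rational $\sigma\in(0,1)$, HANDOFF is PSPACE-complete. This holds even for the instances of Section IV-A with correlation bound $\sigma$, $\Lambda\le3$ and $\mu_{switch}\in[1/2,3/4]$.*

*More precisely, in time polynomial in $d$ one can construct a single instance $\mathcal I_d$ and a polynomial-time map $\psi\mapsto z_\psi$ on $\{0,1\}^d$ with the following property. In the initial state $((V,\mathsf A),z_\psi)$, the optimal action is to wait on $\mathsf A$ if $\psi$ is true, and to transmit on $\mathsf B$ if $\psi$ is false. Every other action is worse by at least $2^{-\mathrm{poly}(d)}$.*

**Corollary 6.** *The following hold for these instances.*

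1. *Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, optimal first actions are not computable from the state by Boolean circuits of polynomial size, even if the circuit depends arbitrarily on the instance.*
2. *Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no bounded-error randomized algorithm finds a first action with total cost at most $U_1^*+\varepsilon C$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

Both proofs are in Appendix E.

The hard states fall under case 2 of the threshold theorem in [1, Sec. IV], where the current channel is busy and another is idle. Hence any thresholds that describe an optimal rule in that case are PSPACE-hard to compute. The difficulty is caused by the handoff cost, since with $\kappa=0$ the fastest channel would always be optimal in these instances.

## V. Near-Optimal Access Policies

We now allow arbitrary costs and any $\sigma<1$. If $C=0$, silence is optimal. Otherwise, scale the costs so that $C=1$, which gives $0\le U_t^*\le1$.

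A silent handoff is never needed, because $U_t^*((v,c),z)\le\mu_{switch}+U_t^*((v,n),z)$. So let $\mathcal A(y,z)$ consist of $(0,c)$ and the allowed transmissions. For a vector $W$ indexed by $y$, define

$$
\mathcal B_z(W)[y]=\min_{a\in\mathcal A(y,z)}\{h(y,a)+W[y_a]\},\quad\text{clipped to }[0,1].
$$

By (1), $W_D=w$ and $W_t(z)=\mathbb E[\mathcal B_{z_{t+1}}(W_{t+1}(z_{t+1}))\mid z_t=z]$.

Simulate a slot by drawing one uniform number per bit. A bit becomes 1 if its number is below its transition probability to 1. We drive two copies $\mathbf z=(z,z^\circ)$ with the same noise, and call $z^\circ$ the *reference state*. Equal bits stay equal, and unequal bits stay unequal with probability at most $\sigma$. After $L$ slots the copies therefore differ with probability at most $2M\sigma^L$.

Given a function $R_0$ of $\mathbf z$ whose values are vectors with entries in $[0,1]$, define

$$
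R_j(\mathbf z)=\mathbb E\,\mathcal B_{z'}(R_{j-1}(\mathbf z')),\tag{4}
$$

where $\mathbf z'=(z',z^{\circ\prime})$ is the next pair. Logarithms below are in base 2. Put $p=\lceil\log(\Lambda+4)\rceil\ge2$. We estimate $R_j$ by $\hat R_{0,k}=R_0$ and

$$
\hat R_{j,k}(\mathbf z)=\sum_{i=0}^k\ \Big(\text{average of }(16p)^{k-i}\text{ independent copies of }Y_i-Y_{i-1}\Big).\tag{5}
$$

Each copy draws one $\mathbf z'$ and uses it in both terms. Here $Y_i=\mathcal B_{z'}(\hat R_{j-1,i}(\mathbf z'))$ and $Y_{-1}=0$. All recursive calls use fresh noise.

**Lemma 7.** *For all $j,k,\mathbf z,y$,*

$$
\big\|\hat R_{j,k}(\mathbf z)[y]-R_j(\mathbf z)[y]\big\|_{L^p}\le2^{5j-k}.
$$

*The recursion tree has at most $5^j(32p)^k$ nodes, and its shape does not depend on $\mathbf z$.*

The proof is in Appendix F. The estimator is affordable only for logarithmic depth. The reference state lets us join many short recursions without multiplying their costs.

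**Algorithm 1.** Given $\varepsilon,\delta\in(0,1/2)$, put $\zeta=\varepsilon/(4D^2)$. Let $L$ be the least positive integer with $2M\sigma^L\le\zeta$, and put $k=5L+\lceil\log(2/\zeta)\rceil$. Let $J$ be an odd integer of order $M+\log(D/\delta)$, specified in Appendix G. Set $\hat W_D=w$. For $t=D-1,\dots,1$, with $t'=\min\{t+L,D\}$, do the following.

1. Draw and store the noise for $J$ independent copies of $\hat R_{t'-t,k}$.
2. Run the reference state from the all-zero state along every branch. Evaluate $\hat W_{t'}$ at each reference state reached at full depth, and store the results.
3. For any queried $z$, define $\hat W_t(z)$ as the coordinatewise median of the $J$ copies of $\hat R_{t'-t,k}(z,0)$, clipped to $[0,1]$. The copies use the stored noise and the terminal function $R_0(z,z^\circ)=\hat W_{t'}(z^\circ)$.

In slot $t$, the policy takes an action $a\in\mathcal A(y,z)$ that minimizes $h(y,a)+\hat W_t(z)[y_a]$.

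**Theorem 8.** *Let $\sigma<1$. With probability at least $1-\delta$, the policy of Algorithm 1 has expected cost at most $U_1^*+\varepsilon C$ from every initial state with $v=V$. The preprocessing and each decision take time*

$$
\Big(\frac{MD}{\varepsilon}\Big)^{O\left(\frac{\log\log(\Lambda+4)}{1-\sigma}\right)}\cdot\mathrm{poly}\big(\text{input length},\log(1/\delta)\big),
$$

*where a draw from a given rational distribution counts as one step.*

The proof is in Appendix G.

For fixed $\sigma<1$ and $\Lambda\le3$, Theorem 8 is polynomial in $1/\varepsilon$, while Corollary 6 rules out polynomial dependence on $\log(1/\varepsilon)$ unless $\mathrm{PSPACE}=\mathrm{BPP}$.

Every policy either transmits at least once or pays $w(V)$. Theorem 8 therefore also gives a relative error guarantee, in time of the same form, whenever $C/\min\{\mu_{tr},w(V)\}$ is polynomially bounded.

## VI. Conclusion

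Exactly optimal handoff under wide-band sensing is solvable in polynomial time for memoryless channels, and is PSPACE-complete under any fixed positive correlation bound. Additive approximation is much easier when that bound is below 1.

The results have limits. The reduction uses two positive rates and negatively correlated quality chains, so it does not cover single-rate systems or systems with only positive correlations. The algorithm has a large exponent, which grows as $\sigma\to1$, and we have not implemented it. Whether its factor $\log\log(\Lambda+4)$ can be removed remains open.

## Appendix A: Proof of Lemma 1

Let $P_0$ and $P_1$ be the products of the denominators of the costs and of the transition probabilities, respectively. Each value of $U_t^*$ lies in $[0,C]$ and is a multiple of $1/(P_0P_1^{D+1-t})$, so it has polynomially many bits. A depth-first evaluation of (1) stores $D+1$ frames of polynomial size. This proves membership in PSPACE.

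If $\sigma=0$, then $W_t$ does not depend on $z$. For fixed $y$, the variable $U_t^*(y,z_t)$ is then a minimum of $M$ independent random variables, one per channel, each taking at most three values. Its expectation can be found by sorting these values and multiplying tail probabilities. Backward induction thus computes all $W_t$ in polynomial time. ∎

## Appendix B: Proof of Lemma 2

Since $V=3D$, the data never run out early, and the SU should transmit whenever its chosen channel is idle. Let $Q_t(z,n)$ be the optimal expected net reward from slot $t$ on when channel $n$ is used in slot $t$, excluding the handoff cost of that slot. The optimal reward from current channel $c$ is

$$
\max_nQ_t(z,n)-\kappa+P_t(z,c),
$$

where

$$
P_t(z,c)=\big[Q_t(z,c)-\max_nQ_t(z,n)+\kappa\big]^+\in[0,\kappa].
$$

Put $H_t(z,c)=\mathbb E[P_{t+1}(z_{t+1},c)\mid z_t=z]$, with $H_D=0$. Up to a term independent of $n$,

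$$
Q_t(z,n)=r(z,n)+H_t(z,n).
$$

We drop that term and suppress $z$. We claim the following for every auxiliary channel $m$:

- (i) $H_t(m)\le\kappa p_m$.
- (ii) If $\mathsf A$ is idle, then $H_t(\mathsf A)\ge\max\{H_t(\mathsf B),H_t(m)\}$.
- (iii) If $\mathsf A$ is busy, then $H_t(\mathsf B)\ge H_t(m)$.

These are trivial for $t=D$. Assume them for $t$, and write $\Delta_t=H_t(\mathsf A)-H_t(\mathsf B)$. They give the following table.

| Case | State in slot $t$ | A maximizer of $Q_t$ | $P_t(\mathsf A)$ | $P_t(\mathsf B)$ |
|---|---|---|---|---|
| 1 | $\mathsf A$ idle and good | $\mathsf A$ | $\kappa$ | $0$ |
| 2 | not case 1, some auxiliary channel open | an open channel | $0$ | $0$ |
| 3 | none open, $\mathsf A$ idle and bad | $\mathsf A$ | $\kappa$ | $\kappa-\Delta_t$ |
| 4 | none open, $\mathsf A$ busy | $\mathsf B$ | $[\kappa-1+\Delta_t]^+$ | $\kappa$ |

The zeros hold because a channel of rate at most 1 has $Q_t\le1+\kappa<3-\kappa$.

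We now check the claims for $t-1$. A busy auxiliary channel has $P_t(m)\le[\kappa p_m-1+\kappa]^+=0$, since $Q_t(\mathsf B)\ge1$ and $p_m\le1/7$. This gives (i).

If $\mathsf A$ is idle in slot $t-1$, only cases 1–3 can follow, and in each of them $P_t(\mathsf A)\ge P_t(\mathsf B)$. Case 1 has probability $1-\theta\ge p_m$. This gives (ii).

If $\mathsf A$ is busy, case 4 follows with probability at least $\lambda(1-\sum_mp_m)\ge\lambda/2\ge p_m$. This gives (iii) and completes the induction.

The law of the next channel state depends only on $x$ and the occupancy of $\mathsf A$. When $\mathsf A$ is idle, write $\Delta_t=\kappa I_t(x)$. The table gives $I_D=0$ and $I_t=1-\theta+\theta KI_{t+1}$, so

$$
I_t=(1-\theta)\sum_{j=0}^{D-t-1}\theta^j\pi_j .
$$

When $\mathsf A$ is busy, put $G_t(x)=(\kappa-1+\Delta_t)/\kappa$. Then $G_D=1-1/\kappa$. Conditioning on whether $\mathsf A$ becomes idle gives, for $t<D$,

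$$
G_t=1-1/\kappa+(1-\lambda)I_t+\lambda K(G_{t+1}^+-\mathbf 1).
$$

Comparing with (2),

$$
\|G_t-G\|_\infty\le\theta^{D-t}+\lambda\|G_{t+1}-G\|_\infty .
$$

Since $-\lambda\le F\le1-\lambda$ and $\kappa<1$, equation (2) gives $G^+\le1$ and $\|G_D-G\|_\infty\le2$. Using $\theta\le1/2$ and $\lambda\le2/7$, induction yields $\|G_t-G\|_\infty\le3\cdot2^{t-D}$.

In the stated initial state, the reward of $(0,\mathsf A)$ minus that of $(1,\mathsf B)$ is $Q_1(\mathsf A)-Q_1(\mathsf B)+\kappa=\kappa G_1(x)$. Action $(0,\mathsf B)$ earns 1 less than $(1,\mathsf B)$. By (i), action $(0,m)$ earns at least $1-\kappa p_m\ge1/2$ less. ∎

## Appendix C: Proof of Lemma 3

We take $p_m=\tau g_m$ and $\beta_m=\theta+\tau e_m$, choosing the $e_m$ first and a small $\tau>0$ afterwards. Write $S=\sum_mg_mx_m$ and $\Gamma=\sum_mg_m$.

*Step 1: Expansion.* Consider one auxiliary quality chain with parameter $\beta$, started from $s\in\{0,1\}$. Let $Z_j$ count its good slots among the next $j$. Put $\bar n_j(s,\beta)=\mathbb EZ_j$, and let $\bar k_j(s)=\mathbb E\binom{Z_j}{2}$ at $\beta=\theta$. The second eigenvalue of the chain is $-\beta$, so

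$$
\bar n_j(1,\beta)-\bar n_j(0,\beta)=\gamma_j(\beta)\triangleq\sum_{i=1}^j(-\beta)^i .
$$

Below, an omitted $\beta$ equals $\theta$, and a prime denotes $\partial/\partial\beta$. By independence, $\pi_j(x)$ is the product over $m$ of

$$
\mathbb E(1-p_m)^{Z_j}=1-\tau g_m\bar n_j(x_m)+\tau^2\big[g_m^2\bar k_j(x_m)-g_me_m\bar n_j'(x_m)\big]+\cdots .
$$

Multiply these factors and use $\sum_mg_m\bar n_j(x_m)=\bar n_j(0)\Gamma+\gamma_jS$. The second-order Taylor polynomial of $\pi_j(x)-\pi_j(0)$ in $\tau$ is then

$$
-\tau\gamma_jS+\tau^2\Big[\tfrac12\gamma_j^2S^2+\bar n_j(0)\gamma_j\Gamma S+\sum_mx_m\big(g_m^2\upsilon_j-g_me_m\gamma_j'\big)\Big],\tag{6}
$$

where $\upsilon_j=\bar k_j(1)-\tfrac12\bar n_j(1)^2-\bar k_j(0)+\tfrac12\bar n_j(0)^2$.

*Step 2: Signs.* Sum the geometric series and use $(1-\lambda)\theta=\lambda(1+\theta^2)$ to get

$$
\mathcal L[\gamma(\beta)]=\lambda\beta-\frac{(1-\lambda)\beta\theta}{1+\beta\theta}=\frac{\lambda\beta\theta(\beta-\theta)}{1+\beta\theta}.
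$$

Hence $\mathcal L[\gamma]=0$ and $c_3\triangleq\mathcal L[\gamma']=\lambda\theta^2/(1+\theta^2)>0$.

Next, $\gamma_0=0$, $\gamma_1=-\theta$, and $-\theta<\gamma_j<0$ for $j\ge2$. So $\gamma_j(\gamma_j+\theta)$ is zero for $j\le1$ and negative for $j\ge2$, where the weights of $\mathcal L$ are positive. Therefore

$$
c_0\triangleq-\tfrac12\mathcal L[\gamma^2]=-\tfrac12\mathcal L[\gamma(\gamma+\theta)]>0 .
$$

Also put $c_1=\mathcal L[\bar n(0)\gamma]$ and $c_2=\mathcal L[\upsilon]$. All four constants depend only on $\theta$. They are rational, because each sequence involved is a finite rational combination of terms $j^iu^j$ with $u\in\{1,-\theta,\theta^2\}$.

Choose

$$
e_m=\frac{c_1\Gamma+c_2g_m-c_0\ell_m/g_m}{c_3},\qquad\omega=c_0\tau^2 .
$$

Applying $\mathcal L$ to (6) now gives exactly $\omega(f(x)-\ell_0)$.

*Step 3: Remainder.* Let $B=\sum_m(g_m+|e_m|)\ge1$, and suppose $\tau B\le\theta/2$. Give each of the $j$ slots its own copies of the parameters $p_m$ and $\beta_m$. Then $\pi_j(x)$ is affine in each copy separately, and it takes values in $[0,1]$ on the unit cube. Its third partial derivatives therefore have absolute value at most 8, so

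$$
|d^3\pi_j(x)/d\tau^3|\le8(jB)^3 .
$$

Since $\sum_j\theta^jj^3<\infty$, we obtain, uniformly in $x$,

$$
F(x)-F(0)=\omega(f(x)-\ell_0)+O((\tau B)^3).
$$

The same argument for first derivatives gives $F(0)=1-2\lambda+O(\tau B)$.

*Step 4: Parameters.* Compute a rational $\tilde F$ within $\tau^3$ of $F(0)$ by keeping $O(\log(1/\tau))$ terms of its series. Each term is a product of $N$ numbers obtained from powers of $2\times2$ matrices. Set

$$
\frac1\kappa=1+\tilde F-\omega\ell_0,\qquad\tau=\frac{\eta}{c_4(B+|\ell_0|)^3},
$$

where $c_4$ is a sufficiently large integer constant. The total error is $O((\tau B)^3)$, which is at most $\omega\eta$. This proves part 1.

The bounds on $p_m$ and $\beta_m$ hold for large $c_4$. So does the bound on $\kappa$, since $1/\kappa$ is then close to $2-2\lambda\in[10/7,2)$.

A good auxiliary channel cannot stay good, so $K(x,x')=0$ when the supports meet. Otherwise,

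$$
K(x,x')=\prod_{m:\,x'_m=1}\beta_m(1-p_m)\prod_{m:\,x_m=x'_m=0}(1-\beta_m).
$$

This is $1+O(\tau B)$ times its value at $\tau=0$, which proves part 2. All numbers have polynomial bit length. ∎

## Appendix D: Proof of Lemma 4

We first describe the codewords by linear equations in binary variables. Introduce $\chi_0,\dots,\chi_{2d}$ with $\sum_k\chi_k=1$.

*Names.* For each level $k$, construct a NAND circuit with inputs $X_{k,i,s}$, where $1\le i\le d+k$ and $s\in\{0,1,2,3\}$. It accepts exactly the one-hot encodings of the valid names at level $k$. The *block* of level $k$ has a variable for each wire and a slack variable for each gate. Each of these variables $X$ also has a companion $\bar X$, with $X+\bar X=\chi_k$.

For a gate with inputs $X',X''$, output $X$ and slack $X^\circ$, impose

$$
X'+X''+2X+X^\circ=3\chi_k .
$$

Require the output wire of the circuit to equal $\chi_k$.

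If $\chi_k=0$, the whole block is zero. If $\chi_k=1$, each gate equation forces $X=\mathrm{NAND}(X',X'')$ and determines the slack, and exactly half of the block equals 1. Thus the solutions correspond bijectively to nodes.

*Conflicts.* Add one variable equal to each of the expressions

$$
\chi_k+\chi_{k'}\quad(k'\ge k+2),\qquad
X_{k,i,s}+\chi_{k+1}-X_{k+1,i,s}\quad(k<2d,\ i\le d+k,\ 0\le s\le3).
$$

These expressions are binary at every node, so the bijection is preserved.

Two nodes at the same level $k$ share the coordinate $\chi_k$. Two nodes whose levels differ by at least 2 share a variable of the first kind. Nodes at levels $k$ and $k+1$ can share only a variable of the second kind with index $k$. They do so exactly when the shorter name is not a prefix of the longer one. This proves part 3.

*Padding.* So far, the number of ones depends only on the level. Add copies of the $\chi_k$ until it equals a common value $\nu$, which preserves part 3. Then add variables constrained to be zero until part 4 holds. Polynomially many suffice.

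*One equation.* Write the equations as $E_ix=e_i$ for $0\le i<r$. Append the redundant equation $\sum_mx_m=\nu$ as $E_rx=e_r$. Choose an integer $\Omega>1+\max_i(\|E_i\|_1+|e_i|)$ and put

$$
(g_1,\dots,g_N)=\sum_{i=0}^r\Omega^iE_i,\qquad g_0=\sum_{i=0}^r\Omega^ie_i .
$$

The last term dominates, so all of these integers are positive. Every codeword satisfies $\sum_mg_mx_m=g_0$.

Conversely, suppose that a binary $x$ satisfies this equation but not the system. Its first nonzero residual $E_ix-e_i$ would be divisible by $\Omega$ and smaller than $\Omega$ in absolute value, which is impossible. ∎

## Appendix E: Proofs of Theorem 5 and Corollary 6

Membership follows from Lemma 1. For hardness, take the encoding of Lemma 4 and apply Lemma 3 with $\eta=\rho^{2d+1}$ and

$$
f(x)=\sum_{k=0}^{2d}\phi_k\rho^{2d-k}\chi_k-4\Big(\sum_mg_mx_m-g_0\Big)^2 .
$$

This has the required form, with weights $2g_m$. The resulting chains have correlations $\lambda$, $0$ or $-\beta_m$, all at most $\sigma$ in absolute value. Also $\Lambda=2+\sum_mp_m\le3$.

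By (2) and Lemma 3,

$$
G/\omega=f+\xi+\lambda K(G/\omega)^+,\qquad\|\xi\|_\infty\le\eta .\tag{7}
$$

*Vectors that are not codewords.* Since $f\le1$ everywhere, (7) gives $(G/\omega)^+\le(1+\eta)/(1-\lambda)\le2$. If $x$ is not a codeword, then $f(x)\le-3$, so

$$G(x)/\omega\le-3+\eta+2\lambda<0.$$

Such vectors therefore contribute nothing to $KG^+$.

*Codewords.* For codewords $x$ and $x'$, the number $\lambda K(x,x')$ is $\rho(1+\eta_{xx'})$ with $|\eta_{xx'}|\le\eta$ if one is the parent of the other, and is zero otherwise. For $x$ at level $k$, put $\hat G(x)=G(x)/(\omega\rho^{2d-k})$. Then (7) becomes

$$
\hat G(x)=\phi_k+\xi(x)\rho^{k-2d}+\sum_{x'\text{ child of }x}(1+\eta_{xx'})\hat G(x')^++\rho^2(1+\eta_{x\bar x})\hat G(\bar x)^+ .
$$

Here $\bar x$ is the parent of $x$, and the last term is absent at a root.

Let $\mathcal E_k$ be the maximum of $|\hat G-\mathrm{val}|$ at level $k$. Put $\mathcal E_{2d+1}=0$ and $\mathcal E=\max_k\mathcal E_k$. Each node has at most four children, and $\mathrm{val}\le1$. Comparison with (3) gives

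$$
\mathcal E_k\le\rho+4(2\mathcal E_{k+1}+\rho)+2\rho^2(1+\mathcal E)\le8\mathcal E_{k+1}+7\rho(1+\mathcal E).
$$

Iterating, $\mathcal E\le8^{2d+1}\rho(1+\mathcal E)\le(1+\mathcal E)/64$. Hence $\mathcal E\le1/63$.

*The decision.* Let $x_\psi$ encode the root of the tree of $\psi$. Let $z_\psi$ be the state in which only $\mathsf B$ is idle, $\mathsf A$ and $\mathsf B$ are bad, and the auxiliary qualities are $x_\psi$. Choose the least $D\ge1$ with $6\cdot2^{-D}\le\omega\rho^{2d}/8$. This $D$ is polynomial in $d$, and no parameter depends on $\psi$.

By Lemma 2, $G_1(x_\psi)\ge\omega\rho^{2d}/4$ if $\psi$ is true, and $G_1(x_\psi)\le-\omega\rho^{2d}/4$ if $\psi$ is false. The same lemma excludes all other actions. The optimal action thus wins by at least $\min\{1/2,\omega\rho^{2d}/8\}=2^{-\mathrm{poly}(d)}$. This proves Theorem 5.

For part 1 of Corollary 6, compose a circuit for $\mathcal I_d$ with the map $\psi\mapsto z_\psi$. The result decides all formulas of length $d$. For part 2, take $\varepsilon C$ below the gap, which needs only $\log(1/\varepsilon)=\mathrm{poly}(d)$. ∎

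## Appendix F: Proof of Lemma 7

We use the following inequality [18, Thm. 2.1]. For $p\ge2$ and independent centered real random variables $X_l\in L^p$,

$$
\Big\|\sum_lX_l\Big\|_{L^p}^2\le(p-1)\sum_l\|X_l\|_{L^p}^2 .\tag{8}
$$

We induct on $j$. The case $j=0$ is trivial. Fix $y$, suppress it from the notation, and put $Y=\mathcal B_{z'}(R_{j-1}(\mathbf z'))$.

Given $\mathbf z'$, the error $|Y_i-Y|$ is at most the largest error of $\hat R_{j-1,i}(\mathbf z')$ on the coordinates $y_a$, $a\in\mathcal A(y,z')$. The expected number of these coordinates is at most $1+\Lambda\le2^p$. Bound the $p$-th power of the maximum by the sum of the $p$-th powers. With $A=2\cdot32^{j-1}$, this gives

$$
\|Y_i-Y\|_{L^p}\le A2^{-i}.
$$

The bound also holds for $i=-1$, because $0\le Y\le1$.

The expectation of (5) telescopes to $\mathbb EY_k$, so the bias is at most $A2^{-k}$. After centering, $Y_i-Y_{i-1}$ has $L^p$ norm at most $6A2^{-i}$. For $i<k$, inequality (8) shows that averaging multiplies this bound by at most

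$$
\sqrt{p/(16p)^{k-i}}\le4^{-(k-i)}.
$$

For $i=k$ the factor is 1. The total error is therefore at most

$$
A2^{-k}+\sum_{i=0}^k6A2^{-i}4^{-(k-i)}\le13A2^{-k}\le2^{5j-k}.
$$

By induction, the number of nodes is at most

$$
1+\sum_{i=0}^k(16p)^{k-i}\cdot2\cdot5^{j-1}(32p)^i\le5^j(32p)^k .
$$

The shape of the tree is determined by $j$, $k$ and $p$. ∎

## Appendix G: Proof of Theorem 8

*Accuracy of the values.* Let $\mathcal E_t=\max_z\|\hat W_t(z)-W_t(z)\|_\infty$, so that $\mathcal E_D=0$. Fix $t<D$ and condition on the noise stored for later slots. Then $\hat W_{t'}$ is a fixed function on all channel states, and the noise for slot $t$ is still independent.

With terminal function $W_{t'}(z)$, recursion (4) of depth $t'-t$ returns $W_t(z)$. Algorithm 1 uses $\hat W_{t'}(z^\circ)$ instead. Each $\mathcal B_z$ is nonexpansive in the maximum norm, so

$$
\|R_{t'-t}(z,0)-W_t(z)\|_\infty\le\mathbb E\|\hat W_{t'}(z^\circ_{t'})-W_{t'}(z_{t'})\|_\infty\le\mathcal E_{t'}+\zeta .
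$$

For the last step, if $t'=t+L$, the two states differ with probability at most $\zeta$. Otherwise $t'=D$, and both terminal functions equal $w$.

By Lemma 7 and the choice of $k$, each coordinate of one copy of the estimator has $L^p$ error at most $\zeta/2$. It is thus within $\zeta$ of $R_{t'-t}(z,0)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\zeta$ with probability at most $e^{-J/8}$. Clipping does not increase the error.

Take $J$ to be the least odd integer with

$$
J\ge8\ln\big(4^MM(D+1)^3/\delta\big).
$$

A union bound over $t$, $z$ and $y$ shows that, with probability at least $1-\delta$, we have $\mathcal E_t\le\mathcal E_{t'}+2\zeta$ for all $t<D$. Hence $\mathcal E_t\le2D\zeta$ for all $t$.

*Cost of the policy.* On this event, the total cost of the action chosen in slot $t$ is at most $U_t^*+2\mathcal E_t$ in every state. Backward induction bounds the excess cost of the policy by $\sum_t2\mathcal E_t\le4D^2\zeta=\varepsilon$. In the original units this is $\varepsilon C$.

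*Running time.* The recursion trees for one slot have at most $\mathcal T=J5^L(32p)^k$ nodes in total. Their reference states depend on the stored noise but not on the queried $z$. A query to $\hat W_t$ therefore reads all of its terminal values from the table built in step 2, and it never calls a later slot. It uses $\mathcal T\cdot\mathrm{poly}(M,D)$ arithmetic operations.

Building the table for slot $t$ takes at most $\mathcal T$ queries to $\hat W_{t'}$. The whole preprocessing thus uses $\mathcal T^2\cdot\mathrm{poly}(M,D)$ operations. All denominators divide $(16p)^{kD}$ times a common denominator of the scaled costs, so bit lengths are polynomial in $k$ and the input length.

Finally, $L$ and $k$ are both $O(\log(MD/\varepsilon)/(1-\sigma))$. Hence

$$
\mathcal T=J\,(MD/\varepsilon)^{O(\log p/(1-\sigma))},
$$

and $\log p=O(\log\log(\Lambda+4))$. ∎
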